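# Exact Linearization of the Dynamic Bicycle Model: A Necessary and Sufficient Condition for Analytic Rear Tire Laws

Claude

*Autonomous unpublished manuscript*

**Abstract—** Feedback-linearizing lateral controllers leave internal yaw dynamics whose stability must be established separately, which is difficult when the speed varies. This paper determines when these dynamics can be removed altogether by coordinating steering with longitudinal motion. We study the six-state dynamic bicycle model in forward motion, with exact planar kinematics. The rear lateral force is a real-analytic function of the slip with positive cornering stiffness, scaled by the quasi-static rear axle load. We prove that this model is differentially flat, or linearizable by dynamic feedback, on some open set if and only if there is no load transfer and $I_z=mab$. Here $I_z$ is the yaw inertia, $m$ is the mass, and $a,b$ are the distances from the center of gravity to the axles. The impossibility covers outputs with any number of derivatives and smooth compensators of any finite dimension, with time kept as the independent variable. In all remaining cases, the smallest attainable dimension of the internal dynamics is exactly one.

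**Index Terms—** Lateral control, bicycle model, differential flatness, dynamic feedback linearization, internal dynamics.

## I. Introduction

Planning and control for autonomous vehicles rest largely on two models. The kinematic bicycle model is differentially flat [2]: its state and inputs can be recovered from the rear-axle trajectory by differentiation. Feasible motions can therefore be generated without integration, and tracking becomes a linear problem. The dynamic bicycle model adds inertia and tire slip, and it is the model needed at road speeds. This paper asks whether it has the same structure.

### A. Related Work and Motivation

Existing designs linearize only part of the dynamic model. Fuchshumer, Schlacher, and Rittenschober [3] showed that the three-state *velocity* subsystem is flat; see also [4]. Position and heading must then be obtained by integration. Designs that control position instead leave internal dynamics. These include the design of Peters, Frazzoli, and Iagnemma [5], based on a center of oscillation, and that of Bascetta et al. [6].

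Li et al. [1] recently built the longitudinal speed and acceleration into a feedback-linearizing steering law. Two internal states remain. Their stability is proved under a deceleration bound, labeled (A1), together with slow-variation conditions on acceleration and jerk. This raises a basic question. Suppose the controller may *command* the longitudinal motion, use any number of its derivatives, and choose any output. Can the internal dynamics then be eliminated?

The lack of a known flat output is weak evidence that none exists. The underactuated surface vessel, another planar rigid body with two inputs, was shown to be flat by Klotz and Vassiliou in 2026 [7]. A proof of non-flatness must exclude every number of derivatives at once, a difficulty discussed by Avanessoff and Pomet [8]. The standard tool is the ruled manifold criterion of Sluis [9] and Rouchon [10], but the bicycle model satisfies that criterion. To our knowledge, the question has not been decided for the full model, even with linear tires.

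### B. Main Result and Contributions

We answer the question for all vehicle parameters and all rear tire laws satisfying Assumption 1 below. The contributions are as follows:

1) The model is flat, or dynamic feedback linearizable, on some open set if and only if $I_z=mab$ and load transfer is absent (Theorem 1).

2) Necessity is proved at every differential order. For linear tires without load transfer, a flat output would produce an entire function that violates Picard's theorem. With load transfer, it would produce an identity that fails as the slip tends to zero.

3) In the non-flat cases, one internal state is unavoidable, and one suffices on an open dense set. Without load transfer, and under a pointwise condition on slip and deceleration, the sign of $I_z-mab$ decides the linearized stability of this state. No condition on jerk is needed.

4) On a straight path, the small-angle model of [1] is flat for all parameters, near every constant speed with at most one exception. That model therefore cannot reveal the obstruction.

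The analysis of highest-order derivatives goes back to Hilbert [11] and underlies [8]–[10]. The use of a center of oscillation comes from [12] and [3], and it makes sufficiency elementary. The main new content is necessity.

### C. Organization of the Paper

Section II introduces the model and states the theorem. Section III constructs the linearizing feedbacks, and Section IV proves that they cannot be improved. Section V applies the results to the two vehicles of [1]. Section VI concludes.

## II. Bicycle Model and Problem Formulation

### A. Bicycle model

Let $P\in\mathbb R^2$ be the center of gravity (C.G.) and $\theta$ the heading. The body frame is $\mathbf i=(\cos\theta,\sin\theta)$ and $\mathbf j=\mathbf i^\perp$, where $\perp$ denotes rotation by $\pi/2$. With longitudinal speed $v$, lateral speed $v_y$, and yaw rate $r$, the equations of motion are

$$\dot P=v\,\mathbf i+v_y\,\mathbf j,\qquad \dot\theta=r,\tag{1}$$

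$$m(\dot v-v_yr)=F_x,\qquad m(\dot v_y+vr)=F_f+F_r,\qquad I_z\dot r=aF_f-bF_r.\tag{2}$$

The inputs are the total longitudinal force $F_x$ and the body-lateral front force $F_f$, which the drive, brakes, and steering produce. The rear lateral force is

$$F_r=\Big(1+h\frac{F_x}{m}\Big)F(\sigma),\qquad \sigma=\frac{v_y-br}{v}.\tag{3}$$

The first factor is the rear axle load relative to its static value. Here $h=H/(ga)$, where $H$ is the C.G. height and $g$ is gravity. Taking $h=0$ and $F(\sigma)=-C_r\sigma$ gives the rear tire model of [1]. A subscript $\sigma$ denotes differentiation.

**Assumption 1.** The constants satisfy $m,I_z,a,b>0$ and $h\ge0$. The function $F$ is real-analytic on $\mathbb R$, with $F(0)=0$ and $F_\sigma(0)=-C_r<0$. Only motions with $v>0$ and $1+hF_x/m>0$ are considered.

**Remark 1.** Assumption 1 admits laws linear in $\sigma$ or in $\arctan\sigma$, hyperbolic tangent laws, and the Magic Formula without offsets. Our arguments are local. They therefore also apply on any slip interval where a piecewise law agrees with such an $F$, such as a polynomial branch of the brush model.

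### B. Reduction to a single equation

Define

$$\ell=\frac{I_z}{ma},\qquad d=\ell-b,\qquad f=\frac{a+b}{ma}F,\qquad c=-f_\sigma(0)>0.$$

Thus $d=0$ exactly when $I_z=mab$. The point $Z=P-\ell\,\mathbf i$ is the center of oscillation whose acceleration does not depend on $F_f$. Its velocity is

$$W=\dot Z=v\,\mathbf i+p\,\mathbf j,\qquad p=v_y-\ell r.$$

By (2), its acceleration has components

$$\alpha:=\mathbf i\cdot\dot W=\frac{F_x}{m}+\ell r^2,\qquad \mathbf j\cdot\dot W=\dot p+vr=\frac{a+b}{ma}F_r.$$

Hence the model reduces to

$$\mathbf j\cdot\dot W=f(\sigma)\big[1+h(\mathbf i\cdot\dot W-\ell r^2)\big],\qquad \sigma=\frac{p+dr}{v}.\tag{4}$$

Conversely, each solution $(Z,\theta)$ of (4) determines $F_x$ and $F_f$ through (2). The pair $(\alpha,\dot r)$ is related to $(F_x,F_f)$ by an invertible static feedback, so it may serve as the input.

### C. Exact linearization and parametrizations

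The model is *flat* on an open set if there is an output $y$ with the following properties [2]. It is a smooth function of the state, the input, and finitely many input derivatives. It can locally be assigned freely. The state and input are smooth functions of $y$ and finitely many of its derivatives.

A *compensator* is a smooth, finite-dimensional dynamic state feedback. It may depend on time and may have any number of new inputs. It leaves *internal dynamics of dimension $n$* if, in suitable local coordinates, the closed loop consists of a controllable linear time-invariant subsystem and $n$ further states. The coordinates may depend on time. The model is *dynamic feedback linearizable* if $n=0$ is attainable.

To treat both notions together, let $t,y_0,y_1,\dots$ be independent coordinates, where $y_n\in\mathbb R^q$ stands for $y^{(n)}$ and $q$ is arbitrary. All functions below are smooth, depend on finitely many coordinates, and are defined on an open box. The total time derivative is

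$$D=\frac{\partial}{\partial t}+\sum_{n\ge0}y_{n+1}\cdot\frac{\partial}{\partial y_n}.$$

**Definition 1.** A *parametrization* is a pair of such functions $(Z,\theta)$ with two properties:

- With $W=DZ$, $\dot W=DW$, and $r=D\theta$, equation (4) and the inequalities of Assumption 1 hold identically.
- The map $(v,p,r)$ has rank three everywhere on the box.

A flat output yields a parametrization, because the map from its derivatives to the state has a smooth local right inverse. A linearizing compensator also yields one. In Brunovský coordinates, the closed-loop state is a list of derivatives of free functions, and the vehicle state is its image under a submersion.

**Theorem 1.** *Under Assumption 1, the following are equivalent for the model (1)–(3):*

*(a) $I_z=mab$ and $h=0$.*

*(b) The model is flat on some nonempty open set.*

*(c) The model is dynamic feedback linearizable on some nonempty open set.*

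*(d) The model admits a parametrization.*

*If these statements fail, the smallest attainable dimension of the internal dynamics is one. It is attained near every point of an open dense set of states and accelerations $\alpha$.*

**Remark 2.** Necessity uses only (4). It is unaffected by the front tire law or by adding steering, driveline, or front tire dynamics. Indeed, a flat output or a linearization of such a larger model would still yield a parametrization.

## III. Feedback Linearization and Internal Dynamics Analysis

This section proves the constructive part of Theorem 1 and then examines the small-angle model.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) Suppose $d=h=0$. Then the rear-axle position $Z$ is a flat output, and the model is dynamic feedback linearizable, near every point where*

$$\Delta:=\alpha-(1+\sigma^2)f_\sigma(\sigma)\ne0.$$

*(ii) Suppose $(d,h)\neq(0,0)$. Near every point of an open dense set, a one-dimensional compensator makes $Z^{(3)}$ the new input and leaves $\theta$ as the only internal state. If $h=0$, this set contains all points with $f_\sigma\ne0$.*

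*(iii) Suppose $h=0$ and $d\ne0$. Along any motion with $f_\sigma<0$, the linearized internal dynamics is*

$$\delta\dot\theta=\frac{v}{d}\,M\,\delta\theta,\qquad M=1+\frac{p\sigma}{v}+\frac{\alpha}{|f_\sigma|}.\tag{5}$$

*Proof.* (i) Here $\dot W=\alpha\,\mathbf i+f(p/v)\,\mathbf j$. At fixed $W$ we have $\partial v/\partial\theta=p$ and $\partial p/\partial\theta=-v$. Therefore

$$\frac{\partial\dot W}{\partial\alpha}=\mathbf i,\qquad \frac{\partial\dot W}{\partial\theta}=-f\,\mathbf i+\Delta\,\mathbf j.$$

If $\Delta\neq0$, the implicit function theorem expresses $(\alpha,\theta)$ through $(\dot Z,\ddot Z)$. The remaining states and inputs follow by differentiation, so $Z$ is a flat output.

Now add $\alpha$ and $\dot\alpha$ as compensator states. The maps $(\dot\alpha,r)\mapsto Z^{(3)}$ and $(\ddot\alpha,\dot r)\mapsto Z^{(4)}$ are affine, with the same invertible Jacobian as above. Thus $(Z,\dot Z,\ddot Z,Z^{(3)})$ are coordinates for all eight states, and $Z^{(4)}$ can be assigned.

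(ii) Write $\dot W=\alpha\,\mathbf i+G\,\mathbf j$, where $G$ is the right side of (4). Then

$$\frac{\partial G}{\partial r}=\frac dv f_\sigma\big[1+h(\alpha-\ell r^2)\big]-2h\ell rf.$$

This analytic function is not identically zero. For $d\ne0$, evaluate it at $\sigma=0$. For $d=0$, it equals $-2h\ell rf$ with $h>0$.

Add $\alpha$ as a state. Wherever $\partial G/\partial r\neq0$, the functions $(Z,\dot Z,\ddot Z,\theta)$ are coordinates for the seven states, and $(\dot\alpha,\dot r)\mapsto Z^{(3)}$ is an invertible affine map.

(iii) With $Z(t)$ prescribed, (4) gives $\dot\theta=(v\sigma-p)/d$, where locally $\sigma=f^{-1}(\mathbf j\cdot\ddot Z)$. Since $\partial\sigma/\partial\theta=-\alpha/f_\sigma$, differentiation in $\theta$ yields (5). ∎

**Remark 3.** Suppose $M\ge M_0>0$ along the motion, and let $s=\int v\,dt$. By (5), $|\delta\theta|$ decays at least as fast as $e^{-M_0s/|d|}$ if $I_z<mab$. It grows at least as fast as $e^{M_0s/d}$ if $I_z>mab$. The jerk plays no role. In straight motion without slip, $M>0$ and $\Delta>0$ both reduce to

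$$(a+b)C_r+ma\dot v>0,$$

which is the inequality that condition (A1) of [1] guarantees.

For a straight reference path, the tracking error model of [1] keeps the lateral and yaw equations in (2), with $h=0$ and linear tires. It replaces (1) by $\dot e_{lat}=v\theta+v_y$ and $\dot\theta=r$. We append $\dot s=v$ and treat $\dot v$ as a second input.

**Proposition 2.** *This small-angle model is flat near every constant-speed motion with $v^2\ne-cd$.*

*Proof.* Set

$$\beta=\frac{cd}{v},\qquad \tilde e=e_{lat}-\ell\theta,\qquad \tilde p=p+(v+\beta)\theta,\qquad K=\dot v+\dot\beta+\frac{c(v+\beta)}{v}.$$

The model gives $\dot{\tilde e}=\tilde p-\beta\theta$ and $\dot{\tilde p}=-c\tilde p/v+K\theta$. Hence $y=K\tilde e+\beta\tilde p$ satisfies

$$\dot y=\dot K\tilde e+(\dot v+2\dot\beta+c)\tilde p.$$

At constant speed, the map $(\tilde e,\tilde p)\mapsto(y,\dot y)$ has determinant $cK=c^2(v^2+cd)/v^2\ne0$. Nearby, the derivatives of $(s,y)$ therefore determine $\tilde e$, $\tilde p$, and $\theta=(\dot{\tilde p}+c\tilde p/v)/K$. These determine all states and inputs, so $(s,y)$ is a flat output. ∎

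## IV. Obstructions to Exact Linearization

Throughout this section, we suppose that $(d,h)\ne(0,0)$ and that a parametrization exists. We derive a contradiction in each case.

### A. Highest-order analysis

Let $\partial_n$ denote the gradient, or Jacobian, with respect to $y_n$. A function $\Phi$ has *order at most $n$* if it does not depend on $y_{n+1},y_{n+2},\dots$. Order at most $-1$ means dependence on $t$ alone, and we set $\partial_{-1}=0$. The formula for $D$ gives two rules.

- **(R1)** If $\Phi$ has order at most $n$, then $D\Phi$ has order at most $n+1$ and is affine in $y_{n+1}$, with $\partial_{n+1}D\Phi=\partial_n\Phi$.
- **(R2)** If $D\Phi$ has order at most $n\ge0$, then $\Phi$ has order at most $n-1$. This follows from (R1) by downward induction.

The rank condition makes $(v,p,r)$ an open map. A nonzero analytic function of $(v,p,r)$ on $\{v>0\}$ therefore cannot vanish on any box. After shrinking the box, we may assume that it vanishes nowhere. We call this step *genericity*.

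Let $k$ be the least integer such that $W$ and $\theta$ have order at most $k$. The rank condition gives $k\ge0$. By (R2), $Z$ has order at most $k-1$. Shrink the box so that

$$\partial_k(W,\theta)\ne0\quad\text{at every point.}\tag{6}$$

This property survives further shrinking. No bound on $k$ is assumed.

The first lemma is the ruling argument of [9], [10], applied to (4).

**Lemma 1.** *Suppose that $h>0$, or that $f$ is nonlinear. After shrinking the box,*

$$\partial_k\theta=0,\qquad \mathbf j\cdot\partial_kW=hf(\sigma)\,\mathbf i\cdot\partial_kW.\tag{7}$$

*Proof.* Fix a point and a vector $\zeta\in\mathbb R^q$. Put $W_\zeta=(\partial_kW)\zeta$ and $\theta_\zeta=(\partial_k\theta)\zeta$. Replacing $y_{k+1}$ by $y_{k+1}+\varepsilon\zeta$ in (4) gives

$$\mathbf j\cdot(DW+\varepsilon W_\zeta)=f\Big(\sigma+\frac{\varepsilon d\,\theta_\zeta}{v}\Big)\Big[1+h\,\mathbf i\cdot(DW+\varepsilon W_\zeta)-h\ell(r+\varepsilon\theta_\zeta)^2\Big].\tag{8}$$

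This holds for small $\varepsilon$, and hence for all real $\varepsilon$ by analyticity.

If $h=0$, then $d\neq0$, and genericity allows us to assume $f_{\sigma\sigma}(\sigma)\ne0$. Differentiating (8) twice in $\varepsilon$ gives $\theta_\zeta=0$.

If $h>0$, assume by genericity that $f(\sigma)\ne0$, and suppose $\theta_\zeta\ne0$. The bracket in (8) is then a quadratic in $\varepsilon$ with negative leading coefficient, and it is positive at $\varepsilon=0$. It has two distinct real zeros, so the affine left side vanishes identically. This contradicts $f(\sigma)\ne0$.

Thus $\theta_\zeta=0$ in both cases. The coefficient of $\varepsilon$ in (8) now gives the second identity. ∎

**Lemma 2.** *Suppose $\partial_kW$ has rank one everywhere. Locally, its range is spanned by $\mathbf e=(\cos\gamma,\sin\gamma)$, where $\gamma$ has order at most $k-1$. Write*

$$W=w\,\mathbf e+\rho\,\mathbf n,\qquad \mathbf n=\mathbf e^\perp.$$

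*Then $\rho$ has order at most $k-1$, and $w$ is affine in $y_k$ with $\partial_kw\ne0$. Moreover,*

$$DW=(Dw-\rho D\gamma)\,\mathbf e+(wD\gamma+D\rho)\,\mathbf n.\tag{9}$$

*Proof.* By (R1), $\partial_kW=\partial_{k-1}Z$ has order at most $k-1$. Normalizing a nonzero column gives $\mathbf e$. Then $\partial_k\rho=\mathbf n\cdot\partial_kW=0$, while $w=\mathbf e\cdot DZ$ is affine and nonconstant in $y_k$. Differentiating $W$ gives (9). ∎

### B. Vehicles without load transfer

In this subsection, $h=0$ and $d\ne0$.

**Lemma 3.** *There is no box on which both $\theta$ and $p$ have order at most $k-1$.*

*Proof.* Suppose there is such a box. By genericity, assume $\sigma\ne0$ on it. By (6), $\partial_kv\neq0$. The functions $v=\mathbf i\cdot DZ$, $r=D\theta$, and $Dp$ are affine in $y_k$.

Move $y_k$ along a line on which $v$ is nonconstant, keeping the other coordinates fixed. On this line $p$ is constant, $r=r_0+r_1v$, and $Dp=p_0+p_1v$. Equation (4) becomes

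$$f\Big(dr_1+\frac{p+dr_0}{v}\Big)=r_1v^2+(r_0+p_1)v+p_0.$$

By analyticity, this holds for all $v>0$. The left side is bounded as $v\to\infty$, so $r_1=0$ and the right side is constant. Since $f$ is analytic and nonconstant, $p+dr_0=0$. Hence $\sigma=0$, a contradiction. ∎

**Proposition 3.** *Under Assumption 1, if $h=0$ and $d\ne0$, no parametrization exists.*

*Proof.* If $f$ is nonlinear, (7) gives $\partial_k\theta=0$ and $\partial_kp=0$, which contradicts Lemma 3.

It remains to treat $f=-c\sigma$. With $\kappa=cd\neq0$, equation (4) reads

$$v\,\mathbf j\cdot DW+\kappa r+cp=0.\tag{10}$$

*Step 1: $\partial_kW$ has rank one.* Apply $\partial_{k+1}$ to (10). Using $\mathbf j\cdot DW=Dp+vr$, we obtain two forms of the result:

$$v\,\mathbf j\cdot\partial_kW+\kappa\,\partial_k\theta=0,\qquad \partial_kp+\Big(v+\frac\kappa v\Big)\partial_k\theta=0.\tag{11}$$

The first identity and (6) show that $\partial_kW\ne0$. Cross-differentiating the second in $y_k$ gives

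$$\Big(1-\frac{\kappa}{v^2}\Big)\,\partial_kv\wedge\partial_k\theta=0.$$

By genericity, $v^2\ne\kappa$. Thus $\partial_kv$, $\partial_kp$, and $\partial_k\theta$ span a space of dimension at most one. It follows that $\partial_kW$ has rank one, and Lemma 2 applies.

*Step 2: a linear equation for the heading.* By (11), $\partial_k\theta$ is a multiple of $\partial_kw$. Locally, $\theta$ is therefore a function of $w$ and $(t,y_0,\dots,y_{k-1})$.

Let $\phi=\theta-\gamma$. If $\sin\phi\equiv0$, then $\theta$ and $p=\pm\rho$ have order at most $k-1$, contrary to Lemma 3. Shrink the box so that $\sin\phi\ne0$, and set

$$T=\cot\phi,\qquad U=wT+\rho.$$

Then

$$v=U\sin\phi,\qquad p=(\rho T-w)\sin\phi,\qquad r=D\gamma-\sin^2\!\phi\;DT,$$

and (9) gives $\mathbf j\cdot DW=(UD\gamma+TD\rho-Dw)\sin\phi$. Dividing (10) by $\sin^2\phi$ yields

$$U(UD\gamma+TD\rho-Dw)+\kappa(1+T^2)D\gamma-\kappa DT=\frac{c(w-\rho T)}{\sin\phi}.\tag{12}$$

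The coordinate $y_{k+1}$ enters (12) only through $Dw$, including the term $T_wDw$ in $DT$. Since $\partial_{k+1}Dw\ne0$, the coefficient of $Dw$ must vanish:

$$\kappa T_w+wT+\rho=0.\tag{13}$$

Consequently $T=\eta E_0(w)+\rho E_1(w)$, where $\eta$ has order at most $k-1$ and

$$E_0(w)=e^{-w^2/(2\kappa)},\qquad E_1(w)=-\frac{E_0(w)}{\kappa}\int_0^we^{x^2/(2\kappa)}\,dx.$$

Both $E_0$ and $E_1$ are entire. Substituting into (12) gives

$$\big[U^2+\kappa(1+T^2)\big]D\gamma+(UT-\kappa E_1)D\rho-\kappa E_0D\eta=\frac{c(w-\rho T)}{\sin\phi}.\tag{14}$$

*Step 3: continuation to complex $w$.* Move $y_k$ along a line on which $w$ is nonconstant. On this line $\rho$ and $\eta$ are constant. By (R1), $D\gamma$, $D\rho$, and $D\eta$ are affine in $w$. Thus $T$ is an entire function of $w$, and so is the left side of (14), which we call $\Lambda(w)$. Squaring (14) and using the identity theorem gives

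$$\Lambda^2=c^2(w-\rho T)^2(1+T^2)\quad\text{on }\mathbb C.\tag{15}$$

The function $T$ is not a polynomial. A nonzero polynomial cannot solve (13), because $wT$ would have higher degree than the other terms. If $T\equiv0$, then $\rho=0$ and hence $v=0$, which is excluded. In particular, $w-\rho T\not\equiv0$.

By (15), every zero of $1+T^2$ has even multiplicity, so $T_w=0$ there. Equation (13) then gives $wT=-\rho$, and hence $w^2=-\rho^2$. Thus $1+T^2$ has at most two zeros in $\mathbb C$.

Picard's theorem states that a nonpolynomial entire function takes every complex value infinitely often, with at most one exception [13, Ch. XII]. But $T$ takes both values $\pm\sqrt{-1}$ only finitely often. This is a contradiction. ∎

### C. Vehicles with load transfer

Now let $h>0$, and define $\chi(\sigma)=\arctan(hf(\sigma))$. For $d\ne0$, also define

$$\lambda=\frac{\sigma\cos\chi-\sin\chi}{d},\qquad \nu=-\frac{\sigma\sin\chi+\cos\chi}{d},\qquad \mu=-\ell\lambda^2\sin\chi,$$

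$$\Gamma=1+\ell\lambda\sin\chi,\qquad S=\frac{\mu-\lambda}{\chi_\sigma}.$$

These are functions of $\sigma$ alone. As $\sigma\to0$,

$$\begin{gathered}\lambda=\lambda_1\sigma+O(\sigma^2),\qquad \nu=-\frac1d+O(\sigma^2),\qquad \mu=O(\sigma^3),\\ \Gamma=1+O(\sigma^2),\qquad S=S_1\sigma+O(\sigma^2),\end{gathered}\tag{16}$$

where $\lambda_1=(1+hc)/d\neq0$ and $S_1=\lambda_1/(hc)\ne0$. Also, $\mu\not\equiv0$.

In this subsection, **a prime denotes $S$ times the derivative in $\sigma$**. On an interval where $S$ is finite and nonzero, consider the linear system

$$\omega'=0,\qquad X'=\mu N,\qquad N'=\omega-\mu X,\tag{17}$$

with output $B=\omega-\lambda X-\nu N$.

To solve it, choose functions $u,\gamma_*,Z_*$ of $\sigma$ such that

$$u'=1,\qquad \gamma_*'=\mu,\qquad Z_*'=\mathbf e_*:=(\cos\gamma_*,\sin\gamma_*).\tag{18}$$

Direct differentiation shows that the general solution of (17) is

$$X=\mathbf e_*\cdot(V+\omega Z_*^\perp),\qquad N=\mathbf e_*^\perp\cdot(V+\omega Z_*^\perp),\tag{19}$$

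with constants $\omega$ and $V=(V^x,V^y)$. The next lemma excludes an identity that we will then derive from any parametrization.

**Lemma 4.** *On any such interval, the following hold.*

*(i) Only the zero solution of (17) has $B\equiv0$.*

*(ii) No two linearly independent solutions, indexed by $0$ and $1$, satisfy*

$$N_1(B_0'B_1-B_0B_1')=2\Gamma B_1(\omega_0B_1-\omega_1B_0).\tag{20}$$

*Proof.* All coefficients extend meromorphically to a connected complex neighborhood of the real axis. Continue the solutions along a path that avoids the zeros and poles of $S$ and ends in a small interval $(0,\sigma_0)$. Continuation preserves analytic identities and linear independence. It therefore suffices to prove both claims on $(0,\sigma_0)$, allowing complex $V$ and $\omega$.

By (16), $u=S_1^{-1}\ln\sigma+O(1)$, so $|u|\to\infty$ as $\sigma\to0^+$. In (18) we may take $\gamma_*=O(\sigma^3)$ and $Z_*=(u,0)+O(\sigma^3)$. Then (19) gives $X=V^x+O(\sigma^3|u|)$ and

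$$\begin{aligned}N&=V^y+\omega u+O(\sigma^3),\\ B&=\omega+\frac{V^y+\omega u}{d}-\lambda_1V^x\sigma+O(\sigma^2|u|),\\ B'&=\frac\omega d-S_1\lambda_1V^x\sigma+O(\sigma^2|u|).\end{aligned}\tag{21}$$

The last line follows from the exact formula $B'=-\lambda'X-\lambda\mu N-\nu'N-\nu(\omega-\mu X)$.

If $B\equiv0$, then (21) gives in turn $\omega=0$, $V^y=0$, and $V^x=0$. This proves (i).

For (ii), note that (20) is preserved when either solution is rescaled. It is also preserved when a multiple of solution 1 is added to solution 0. Three cases therefore suffice.

*Case 1: $\omega_1=1$ and $\omega_0=0$.* For small $\sigma$, divide (20) by $N_1B_0B_1$. This gives

$$\frac{B_0'}{B_0}=\frac{B_1'}{B_1}-\frac{2\Gamma}{N_1}=-\frac1u+O(u^{-2}).$$

If $V_0^y\ne0$, the left side is $O(\sigma)$. Otherwise $V_0^x\ne0$, and the left side tends to $S_1\ne0$. Neither behavior matches $-1/u$.

*Case 2: $\omega_1=0$ and $\omega_0=1$.* If $V_1^y\ne0$, letting $\sigma\to0^+$ in (20) gives

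$$(V_1^y/d)^2=2(V_1^y/d)^2,$$

which is false. If $V_1^y=0$, then $V_1^x\neq0$. The left side of (20) is then $O(\sigma^4|u|)$, while the right side is asymptotic to $2(\lambda_1V_1^x\sigma)^2$. This is also impossible.

*Case 3: $\omega_1=\omega_0=0$.* We have $N_1\not\equiv0$, since otherwise (17) and $\mu\not\equiv0$ would give $X_1\equiv0$. By (20), the Wronskian of $B_0$ and $B_1$ vanishes. These analytic functions are therefore linearly dependent. By (i), so are the two solutions, a contradiction. ∎

**Proposition 4.** *Under Assumption 1, if $h>0$, no parametrization exists, whatever the value of $d$.*

*Proof.* *Step 1: the slip has lower order.* By (6) and (7), $\theta$ has order at most $k-1$, and $\partial_kW$ has rank one. Its range is spanned by $\cos\chi\,\mathbf i+\sin\chi\,\mathbf j$. Lemma 2 thus applies with $\gamma=\theta+\chi(\sigma)$. Also $k\ge1$, because $\partial_{k-1}Z\ne0$.

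By genericity, $\chi_\sigma\neq0$. Since $\chi=\gamma-\theta$, the slip $\sigma$ has order at most $k-1$.

The velocity components are $v=w\cos\chi-\rho\sin\chi$ and $p=w\sin\chi+\rho\cos\chi$. Hence

$$d\,r=\sigma v-p=(\sigma\cos\chi-\sin\chi)\,w-(\sigma\sin\chi+\cos\chi)\,\rho.\tag{22}$$

If $d=0$, applying $\partial_k$ to (22) gives $\sigma=hf(\sigma)$ on the box. The function $\sigma-hf(\sigma)$ has slope $1+hc\neq0$ at zero, so this contradicts genericity.

From now on $d\ne0$, and (22) reads

$$r=\lambda w+\nu\rho.\tag{23}$$

By genericity, assume that $S\ne0$ and that $\rho=(p-vhf)\cos\chi\ne0$.

*Step 2: dependence on $y_{k-1}$.* Take the $\mathbf n$-component of $DW$. Equations (4), (9), and (23) give

$$wD\gamma+D\rho=\sin\chi\,\Big[\frac1h-\ell(\lambda w+\nu\rho)^2\Big].\tag{24}$$

Both sides are polynomials of degree at most two in $y_k$. Put $\varpi=\partial_kw\ne0$. Comparing quadratic parts gives $\partial_{k-1}\gamma=\mu\varpi$. It follows that

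$$\Theta:=D\gamma-\mu w$$

has order at most $k-1$. Substitute $D\gamma=\Theta+\mu w$ into (24). The terms in $w^2$ cancel, and applying $\partial_k$ gives

$$\partial_{k-1}\rho=-(\Theta+2\ell\lambda\nu\rho\sin\chi)\,\varpi.\tag{25}$$

Finally, (R1), (23), and $\chi=\gamma-\theta$ give

$$\partial_{k-1}Z=\mathbf e\,\varpi,\qquad \partial_{k-1}\theta=\lambda\varpi,\qquad \partial_{k-1}\sigma=S\varpi.\tag{26}$$

*Step 3: a rigid motion of still lower order.* Choose $u,\gamma_*,Z_*$ as in (18) on the range of $\sigma$. Let $R(\cdot)$ denote planar rotation, and define

$$\vartheta=\gamma-\gamma_*(\sigma),\qquad Q=Z-R(\vartheta)Z_*(\sigma).$$

By Step 2, $\partial_{k-1}\vartheta=0$ and $\partial_{k-1}Q=0$. Thus $\vartheta$ and $Q$ have order at most $k-2$. By (R1), the functions

$$\omega=D\vartheta,\qquad V=R(-\vartheta)\,DQ$$

have order at most $k-1$ and are affine in $y_{k-1}$. Define $X$ and $N$ from them by (19).

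Apply $D$ to the three identities

$$Z=Q+R(\vartheta)Z_*,\qquad \gamma=\vartheta+\gamma_*,\qquad \theta=\vartheta+\gamma_*-\chi.$$

Since $(\gamma_*-\chi)'=\lambda$, we obtain

$$w=X+Du,\qquad \rho=N,\qquad D\gamma=\omega+\mu Du,\qquad r=\omega+\lambda Du.$$

Together with (23), these give

$$\omega-\lambda X-\nu N=0,\qquad \Theta=\omega-\mu X.\tag{27}$$

*Step 4: the contradiction.* Move $y_{k-1}$ along a short line segment on which $\sigma$ has nonzero derivative. Such a segment exists by (26). Regard the affine parameter $\tau$ of the segment as a function of $\sigma$, so that $\tau'\neq0$. On the segment,

$$(V,\omega)=(V_0,\omega_0)+\tau\,(V_1,\omega_1)$$

with constant coefficients. Through (19), these coefficients define two solutions of (17). By (27),

$$B_0=-\tau B_1,\qquad \rho=N_0+\tau N_1,\qquad \Theta=N_0'+\tau N_1'.\tag{28}$$

Differentiating the middle identity gives $\rho'=\Theta+\tau'N_1$. On the other hand, (25) and (26) give $\rho'=-\Theta-2\ell\lambda\nu\rho\sin\chi$. Equating these expressions and using (27), we find

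$$\tau'N_1=-2\big[\omega+\ell\lambda\sin\chi\,(\lambda X+\nu N)\big]=-2\Gamma(\omega_0+\tau\omega_1).\tag{29}$$

Since $B_0=-\tau B_1$, we also have

$$B_0'B_1-B_0B_1'=-\tau'B_1^2,\qquad \omega_0B_1-\omega_1B_0=(\omega_0+\tau\omega_1)B_1.$$

Multiplying (29) by $-B_1^2$ therefore gives exactly (20). By Lemma 4(ii), the two solutions are linearly dependent.

If solution 1 were nonzero, solution 0 would be a constant multiple of it. Since $\tau$ is strictly monotone, $B_0=-\tau B_1$ would then force $B_1\equiv0$, contrary to Lemma 4(i). Hence solution 1 is zero. Then $B_0\equiv0$, so solution 0 is zero as well. By (28), $\rho=0$, which was excluded in Step 1. ∎

### D. Proof of Theorem 1

Proposition 1(i) shows that (a) implies (b) and (c), since $\Delta=c>0$ in straight motion at constant speed. Each of (b) and (c) implies (d), as explained after Definition 1. Propositions 3 and 4 show that (d) implies (a).

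If these statements fail, no compensator leaves internal dynamics of dimension zero. Proposition 1(ii) attains dimension one on an open dense set. ∎

## V. Application to Two Test Vehicles

The two parameter sets reported in [1] fall on different sides of the condition $I_z=mab$.

| Vehicle | $I_z$ (kg·m²) | $mab$ (kg·m²) | $d$ (m) |
|---|---|---|---|
| Lincoln MKZ | 3803 | 3803 | 0.000 |
| Chevrolet Bolt EUV | 2720 | 3014 | −0.155 |

The nominal MKZ data satisfy the equality to the reported precision. If it is taken as exact and load transfer is neglected, both internal states of [1] can be removed by tracking the rear axle with coordinated steering and longitudinal force. This property is not robust. By Theorem 1, any change in $I_z/m$ at fixed axle distances destroys it, as does any positive C.G. height in (3).

The Bolt model has no flat output and no linearizing compensator. Tracking the point $Z$, about 15 cm ahead of the rear axle, attains the minimum of one internal state. Since $d<0$, the linearized dynamics of this state is contracting when $h=0$, $f_\sigma<0$, and $M\ge M_0>0$.

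## VI. Conclusion

For the dynamic bicycle model under Assumption 1, exact linearization is possible precisely when $I_z=mab$ and load transfer is absent. Otherwise, no choice of output and no smooth finite-dimensional compensator removes the internal dynamics, and one internal state is the minimum. The need to analyze internal dynamics, as in [1], is thus a property of the model itself outside this single case.

The results do not cover rear tire relaxation, combined slip, nonlinear load sensitivity, or linearization after a state-dependent change of time. Each of these alters equation (4) or the rules of Section IV-A and would require a separate argument.
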